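# THE LIMITS OF LEARNING WHAT TO VERIFY: A DIMENSION DICHOTOMY FOR SURROGATE LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained with a surrogate loss selects $B$ of $n$ candidates for exact evaluation. We determine the best guarantee available to convex surrogates whose dimension is between nearly linear and nearly quadratic in $n$. The result covers every payoff that depends on the labels of the selected candidates, and every decoder. A guarantee is either attainable, up to arbitrarily small error, with $O(n\log n)$ outputs, or it requires $\Omega(n^2/\log^2 n)$ outputs. An explicit criterion, independent of $n$, decides which case holds. In particular, excess regret can be made arbitrarily small below the second threshold exactly when the payoff is a sum of per-position gains. For best-of-$B$ verification, the optimal approximation ratio is $1-(1-1/B)^B$, and the exponent two is sharp. For large budgets, the limiting ratio $1-1/e$ cannot be improved until nearly cubic dimension. The same limit is optimal for second-order stationary points of nonconvex losses with one score per candidate, and it is approached under ordinary top-$B$ selection.

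## 1 INTRODUCTION

When exact evaluation is expensive, a learned model decides which few candidates receive it. Anonymous (2027) formalize this as bounded exact-verification retrieval and derive the QualityHit loss, an upper bound on verification regret. That bound is strongest when the features nearly identify a winner. When utilities remain uncertain given the features, the benchmark is the shortlist with the largest expected verified utility. We ask how close training can come to this benchmark when both the loss and the decoder may be chosen freely.

Two distributions illustrate the difficulty. In the first, each candidate is useful independently with probability $1/B$. Every shortlist then succeeds with probability

$$\rho_B=1-(1-1/B)^B .$$

In the second, the labels on one hidden shortlist are coupled so that exactly one member is useful. This shortlist always succeeds, although no individual marginal has changed.

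The example alone is not a lower bound. A loss can depend nonlinearly on the whole label vector, and a decoder can react to arbitrarily small changes in its minimizer. We show that these freedoms do not help. Given any $o(n^2/\log^2 n)$ statistics of the labels, some distribution matches the first one *exactly* on all of them and has a nearly perfect shortlist. Choosing the statistics to be subgradients of the loss leaves its minimizer unchanged.

Hidden couplings of this kind turn out to be the only obstruction, for every payoff. Our main contributions are:

- **A dichotomy for all cutoff payoffs.** We characterize the guarantees attainable in nearly linear dimension and prove that all others require nearly quadratic dimension (Theorem 1).
- **The exact constant for best-of-$B$ verification.** The optimal ratio is $\rho_B$, and the optimal worst-case excess regret is $(1-1/B)^B$. Quadratic dimension improves the ratio, but only by $O(1/B)$ until the dimension is nearly cubic (Theorem 3).
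- **Limits without convexity.** With one score per candidate and large budgets, $1-1/e$ is the optimal guarantee at second-order stationary points (Theorem 4).

Section 3 fixes the model and Section 4 states the results. Section 5 gives the objectives that attain them. All proofs are in Appendix A.

## 2 Related Work

**Calibration dimension.** Ramaswamy & Agarwal (2016) study the least dimension of an exactly consistent convex surrogate. Their subgradient argument, developed further by Finocchiaro et al. (2021), is the starting point of Lemma 7. Ramaswamy et al. (2013) give low-rank constructions, and Zhang (2026) proves an exponential lower bound for the Jaccard measure. Lower bounds for exact consistency leave open whether the unavoidable error is negligible. Struminsky et al. (2018) quantify such error for quadratic surrogates. We optimize it over all convex losses and decoders.

**Consistency in ranking.** Calauzènes et al. (2012) rule out calibrated convex score-and-sort methods for average precision and expected reciprocal rank. Calauzènes & Usunier (2020) relate the existence of such methods to sorting by expected utility. For cutoff payoffs, Corollary 2 gives a characterization that allows approximate consistency, arbitrary decoders, and many outputs per candidate.

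**Coverage and rounding.** The constants $\rho_B$ and $1-1/e$ are classical. They limit value-query algorithms for general submodular functions (Nemhauser & Wolsey, 1978) and, unless P = NP, efficient algorithms for coverage (Feige, 1998). Our lower bounds allow arbitrary statistics and unlimited computation. Our criterion is a variant of the correlation gap (Agrawal et al., 2012). Matching roundings to hard instances follows the pattern of Raghavendra (2008), and Chou et al. (2024) obtain a dichotomy from matching marginals for sketching algorithms. Our use of hashing is inspired by color coding (Alon et al., 1995).

**Statistical queries.** Planted distributions are standard in statistical-query lower bounds (Feldman et al., 2017a). Feldman et al. (2017b) transfer these bounds to convex relaxations, under boundedness assumptions and with polynomial losses in dimension. Our exponent requires a direct rank bound for unbounded functions controlled only in $L^1$. Orthogonality alone does not give such bounds (see Malykhin, 2026), so we also use hypercontractivity.

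## 3 Budgeted Verification and Surrogates

Fix a budget $B$, a finite label set $\mathcal A$, and a payoff $U:\mathcal A^B\to[0,1]$. Conditional on the features of a pool, its label vector $a\in\mathcal A^n$ has an arbitrary law $P$. A *shortlist* is a tuple $S=(S_1,\dots,S_B)$ of distinct candidates. Write

$$G_P(S)=\mathbb E_P\,U(a_S),\qquad G_P^\star=\max_S G_P(S).$$

*Best-of-$B$ verification* is the case $\{0,1\}\subseteq\mathcal A\subset[0,1]$ and $U=\max$. Then $G_P^\star-G_P(S)$ is the expected verification regret in excess of its smallest achievable value. Other examples of $U$ include DCG and expected reciprocal rank at cutoff $B$, scaled to $[0,1]$, and the utility of the candidate preferred by an imperfect verifier.

**Surrogates.** A *convex surrogate of dimension $d$* consists of a convex set $\mathcal K\subseteq\mathbb R^d$, a loss $L:\mathcal K\times\mathcal A^n\to[0,\infty)$ that is convex in its first argument, and a decoder $\psi$. The decoder is any map from $\mathcal K$ to distributions over shortlists. Put $L_P(s)=\mathbb E_P L(s,a)$, and let $G_P(\psi(s))$ include the expectation over decoding.

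For $\alpha\in[0,1]$ and $\beta\ge0$, the surrogate *guarantees* $(\alpha,\beta)$ if, for every $P$,

$$L_P(s_r)\to\inf L_P\quad\Longrightarrow\quad \liminf_{r\to\infty} G_P(\psi(s_r))\ge\alpha G_P^\star-\beta. \tag{1}$$

Thus $(1,0)$ is consistency, $(\alpha,0)$ is an approximation ratio, and $(1,\beta)$ bounds excess regret. QualityHit is convex in its softmax probabilities, so it is a convex surrogate of dimension $n-1$. All logarithms are natural.

## 4 From Couplings to Optimal Guarantees

### 4.1 A dichotomy for all payoffs

The criterion compares the best coupling of $B$ labels with independent sampling from their marginals. Some slots may be *pinned* to one known candidate. The others draw from a large supply.

For a set $J\subseteq[B]$ of pinned slots, a *$J$-profile* is a tuple $q=(q_1,\dots,q_B)$ of distributions on $\mathcal A$ in which $q_j$ is a point mass for each $j\in J$. Its best coupling has value

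$$\overline U(q)=\max\{\mathbb E_\pi U:\ \pi\text{ has marginals }q_1,\dots,q_B\}.$$

A *$J$-template* is an injective map

$$\tau:[B]\to (J\times\{1\})\ \cup\ (([B]\setminus J)\times[B]).$$

It fills each slot from one of the marginals, using each pinned marginal at most once. With independent labels $y_{j,c}\sim q_j$, its value is

$$U_\tau(q)=\mathbb E\,U(y_{\tau(1)},\dots,y_{\tau(B)}).$$

Call $(\alpha,\beta)$ *admissible* if, for every $J\subseteq[B]$, there is a distribution $\nu_J$ over $J$-templates such that

$$\mathbb E_{\tau\sim\nu_J}U_\tau(q)\ \ge\ \alpha\overline U(q)-\beta\qquad\text{for every $J$-profile }q. \tag{2}$$

The pool size does not appear in this condition.

**Theorem 1 (Dimension dichotomy).** *Fix $U$ and $(\alpha,\beta)$.*

*(a) If $(\alpha,\beta)$ is admissible, then for every $\varepsilon>0$ there is a convex surrogate of dimension $O_{B,\varepsilon}(n\log n)$ such that, for all $P$ and $s$,*

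$$G_P(\psi(s))\ge\alpha G_P^\star-\beta-\varepsilon-\big(L_P(s)-\inf L_P\big).$$

*(b) Otherwise, there are $\varepsilon,c>0$ such that, for all large $n$, every convex surrogate guaranteeing $(\alpha,\beta+\varepsilon)$ has dimension at least $cn^2/\log^2 n$.*

For example, increasing the output dimension from $n^{1.01}$ to $n^{1.99}$ gives no asymptotic worst-case improvement for any fixed payoff.

**Corollary 2 (Only additive payoffs allow vanishing excess regret).** *If $U(y)=\sum_j u_j(y_j)$, a convex surrogate of dimension $Bn$ is consistent. For every other $U$, there is $\varepsilon>0$ such that guaranteeing excess regret at most $\varepsilon$ requires dimension $\Omega(n^2/\log^2 n)$.*

### 4.2 The exact constant for best-of-$B$ verification

**Theorem 3 (Optimal verification ratio).** *Consider best-of-$B$ verification with $B\ge2$ and $n\ge3B$.*

*(a) A convex surrogate of dimension $n-1$ guarantees $(\rho_B,0)$.*

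*(b) Every convex surrogate of dimension $d$ guaranteeing $(\alpha,\beta)$ satisfies*

$$\alpha-\beta\le\rho_B+27B^2\sqrt{d+2}\;\frac{\log n}{n}.$$

*(c) A convex surrogate of dimension $\binom n2-1$ guarantees a ratio that exceeds $\rho_B$ and is independent of $n$.*

*(d) For $B\ge3$ and a constant $C_B$, every surrogate in (b) also satisfies*

$$\alpha-\beta\le1-\Big(1-\frac1{B-1}\Big)^B+C_B\sqrt{d+2}\,\Big(\frac{\log n}{n}\Big)^{3/2}.$$

Part (a) is the convex rounding of Dughmi (2011), read as a loss. Part (b) shows that it is asymptotically optimal whenever $n-1\le d=o(n^2/\log^2n)$, both in ratio and in excess regret. The ratios at budgets four and eight are about $0.684$ and $0.656$. The constant in (d) is $1-1/e+O(1/B)$.

### 4.3 What nonconvexity can change

A *smooth objective* has a closed convex domain $\mathcal K\subseteq\mathbb R^d$, losses that are $C^2$ near $\mathcal K$, and an arbitrary decoder. We require each $L_P$ to attain its minimum.

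A point $s\in\mathcal K$ is *first-order stationary* if $\langle\nabla L_P(s),s'-s\rangle\ge0$ for all $s'\in\mathcal K$. It is *second-order stationary* if, in addition, $(s'-s)^\top\nabla^2L_P(s)(s'-s)\ge0$ whenever that inner product is zero. A guarantee at such points means that $G_P(\psi(s))\ge\alpha G_P^\star-\beta$ at all of them, for every $P$.

**Theorem 4 (Stationary-point guarantees).**

*(a) Theorem 1(b) and Theorem 3(b,d) also hold for guarantees at first-order stationary points of smooth objectives.*

*(b) For best-of-$B$ verification with $B\ge3$ and $n\ge3B$, a guarantee at second-order stationary points requires*

$$\alpha-\beta\le1-\Big(1-\frac1{B-1}\Big)^B+C_B(d+2)\Big(\frac{\log n}{n}\Big)^{3/2}.$$

*(c) For best-of-$B$ verification and every $\eta\in(0,1/2)$, a smooth objective on $n$ scores with deterministic top-$B$ selection guarantees $(1-1/e-\eta,0)$ at second-order stationary points.*

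For $d=n$, letting $n\to\infty$ and then $B\to\infty$ makes (b) and (c) meet at $1-1/e$.

## 5 Training Objectives

For best-of-$B$ verification, write $H_t=\{i:a_i\ge t\}$ for the quality sets of Anonymous (2027). When sampling produces fewer than $B$ distinct candidates, pad the shortlist arbitrarily.

**SampledHit.** Report a distribution $p$ on candidates and verify $B$ independent draws. The loss is

$$L(p,a)=\int_0^1\big(1-p(H_t)\big)^B\,dt .$$

**PairHit.** Report a distribution $p$ on unordered pairs of distinct candidates. If $y_t$ is the mass of pairs meeting $H_t$, use

$$L(p,a)=1-\int_0^1\min\{1,By_t/2\}\,dt .$$

Verify $\lfloor B/2\rfloor$ independent pairs. For odd $B$, add a uniformly chosen member of one further independent pair.

**SortedHit.** Report scores in $\mathcal K=\{s\in[0,1]^n:\sum_i s_i=B\}$ and verify the top $B$. With $\bar a=n^{-1}\sum_i a_i$, set

$$M(s,a)=\int_0^1\Big[1-\prod_{i\in H_t}(1-s_i)\Big]dt,\qquad
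L(s,a)=-\int_0^1\frac{e^{z-1}}{z}M(zs,a)\,dz-\frac{\eta\,\bar a}{2B}\|s\|_2^2 .$$

The integral is the non-oblivious potential of Filmus & Ward (2014), in the continuous form of Zhang et al. (2022). The quadratic term excludes fractional second-order points, using the pipage directions of Ageev & Sviridenko (2004).

**HashedCoupling.** This objective applies to any $U$. Fix a family $\mathcal F$ of maps $\phi:[n]\to[K]$, applied coordinatewise to shortlists. A distribution $\mu$ over shortlists has the report

$$s_{\phi,c,j,i}=\Pr_{S\sim\mu}[\phi(S)=c,\ S_j=i],\qquad \phi\in\mathcal F,\ c\in[K]^B,\ j\in[B],\ i\in[n].$$

The domain is the polytope of all such reports. For an event $E$ determined by $S$, let $q^E$ be the unnormalized profile $q^E_j(y)=\Pr_\mu[a_{S_j}=y,\ E]$. Extend $\overline U$ homogeneously to unnormalized profiles, and set

$$L(s,a)=1-\frac1{|\mathcal F|}\sum_{\phi\in\mathcal F}\ \sum_{c\in[K]^B}\overline U\big(q^{\{\phi(S)=c\}}\big). \tag{3}$$

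Each profile in (3) is linear in $s$, and $\overline U$ is concave, so the loss is convex. Appendix A.3 specifies the family and the decoder.

## 6 Limitations

The results concern worst-case conditional distributions. They do not compare objectives on particular datasets, and the explicit lower bound is uninformative for pools of only a few hundred candidates. HashedCoupling has very large constants and serves as an existence proof. Theorem 4 concerns all stationary points, so a particular initialization may reach a better one.

The characterization ends at nearly quadratic dimension. For best-of-$B$ verification, we do not determine whether dimension $O_B(n^C)$, with $C\ge3$ independent of $B$, can exceed $1-1/e$ by an absolute constant.

## 7 Conclusion

Below nearly quadratic dimension, the power of convex training is determined by one comparison: the best coupling of the selected labels against independent sampling from their marginals. For exact verification, this gives the ratio $1-(1-1/B)^B$. Reweighting thresholds, tightening a convex envelope, or changing the decoder cannot improve it. A stronger convex guarantee needs many more outputs or an assumption on the utilities.

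## A Proofs

### A.1 Hiding a coupling from arbitrary statistics

We use two standard results.

*Auerbach's lemma.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

*Hypercontractivity* (O'Donnell, 2014, Chapter 10). Consider a finite product space in which each atom of each factor has probability at least $\lambda$. Let $f=\sum_I f^{=I}$ be the orthogonal Efron–Stein decomposition. For $r>2$,

$$\sum_I(\lambda/r)^{|I|}\,\|f^{=I}\|_2^2\le\|f\|_{r/(r-1)}^2 . \tag{4}$$

This is the General Hypercontractivity Theorem with noise parameter $\sqrt{\lambda/r}\le\lambda^{1/2-1/r}/\sqrt{r-1}$.

**The planted construction.** Fix $J\subsetneq[B]$ and $k\ge1$, and suppose $m=\lfloor n/B\rfloor\ge3$. Partition $[n]$ into groups $I_1,\dots,I_B$, with $|I_j|=1$ for $j\in J$ and $|I_j|\ge m$ otherwise.

Let $\pi$ be a $k$-wise independent distribution on $\mathcal A^B$ whose marginals form a $J$-profile $q$. For $k=1$ this is any coupling of $q$. Let $\lambda$ be the smallest positive atom of these marginals, and define

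$$\kappa=\sum_{y:\,\pi(y)>0}\frac{\pi(y)^2}{\prod_jq_j(y_j)},\qquad
\theta=\frac{(k+1)\log m}{\lambda m},\qquad \gamma(\pi)=4\sqrt{\kappa\,\theta^{k+1}} .$$

Under $P^\pi$, all labels are independent, and those in $I_j$ have law $q_j$. For $S\in\prod_jI_j$, obtain $Q_S$ from $P^\pi$ by redrawing $a_S$ from $\pi$. Expectations over $S$ below are uniform on $\prod_j I_j$.

**Lemma 5 (Low-dimensional nonnegative tests).** *Suppose the functions $F_S\ge0$ on $\operatorname{supp}P^\pi$ lie in a space of dimension at most $D$, where $D\ge1$. Suppose also that $\mathbb E_{P^\pi}F_S\le R$ for all $S$, where $R\ge1$. Then*

$$\mathbb E_S\,\mathbb E_{Q_S}\min\{F_S,1\}\le\mathbb E_S\,\mathbb E_{P^\pi}F_S+R\sqrt D\,\gamma(\pi).$$

Proof overview. Removing one small set makes all the tests polynomially bounded without increasing their dimension. Hypercontractivity reduces the cost of this bound to a logarithm. A trace inequality then controls how well each test detects its own planted shortlist.

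*Proof.* We may assume $\theta\le1$, since otherwise the error term exceeds one. All norms and inner products are taken under $P^\pi$.

*Truncation.* Take an Auerbach basis $(b_l)$ of the space in the $L^1$ norm, and put $b=\sum_l|b_l|$. Then $\mathbb Eb\le D$, and $F_S\le Rb$ pointwise for every $S$. Set

$$r=(k+1)\log m>2,\qquad \Omega=\{b\le e^r\},\qquad f_S=F_S\mathbf 1_\Omega/R .$$

Markov's inequality gives $P^\pi(\Omega^c)\le Dm^{-(k+1)}\le D\theta^{k+1}$. The functions $f_S$ span at most $D$ dimensions. Since $0\le f_S\le e^r$ and $\mathbb Ef_S\le1$, they satisfy $\|f_S\|_{r/(r-1)}\le e$.

*Correlation.* Let $h_S=dQ_S/dP^\pi-1$, so that $\|h_S\|_2^2=\kappa-1$. This function depends only on the unpinned members of $S$. By $k$-wise independence, $h_S^{=I}=0$ whenever $|I|\le k$. Cauchy–Schwarz gives, for every $f$,

$$\langle h_S,f\rangle^2\le\kappa\sum_{I\subseteq S,\ |I|>k}\|f^{=I}\|_2^2 .$$

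Components involving a pinned candidate vanish because its label is constant. Every other set $I$ is contained in $S$ with probability at most $m^{-|I|}=\theta^{|I|}(\lambda/r)^{|I|}$. Hence (4) yields, for each fixed $S'$,

$$\mathbb E_S\langle h_S,f_{S'}\rangle^2\le e^2\kappa\,\theta^{k+1}.$$

*Rank.* The square matrix $A(S,S')=\langle h_S,f_{S'}\rangle$ has rank at most $D$. Its trace is at most the sum of its singular values, so $\operatorname{tr}A\le\sqrt D\,\|A\|_F$. Dividing by the number of rows gives

$$\mathbb E_S\langle h_S,f_S\rangle\le e\sqrt{D\kappa\,\theta^{k+1}}. \tag{5}$$

Finally, $\min\{F_S,1\}\le Rf_S+\mathbf 1_{\Omega^c}$, and Cauchy–Schwarz gives $Q_S(\Omega^c)\le\sqrt{\kappa P^\pi(\Omega^c)}$. Therefore

$$\mathbb E_{Q_S}\min\{F_S,1\}\le\mathbb E_{P^\pi}F_S+R\langle h_S,f_S\rangle+\sqrt{D\kappa\,\theta^{k+1}} .$$

Average over $S$, apply (5), and use $e+1<4$. □

A *test instance* is a finite mixture $P=\sum_\omega w_\omega P^{\pi_\omega}$ with positive weights and common $J$, $k$, and groups. Associate with it

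$$v=\sum_\omega w_\omega\,\mathbb E_{\pi_\omega}U,\qquad \Gamma=\sum_\omega\gamma(\pi_\omega).$$

**Lemma 6 (Exact matching).** *For every test instance and every $g:\mathcal A^n\to\mathbb R^D$, there is a distribution $Q$ on $\operatorname{supp}P$ with*

$$\mathbb E_Qg=\mathbb E_Pg,\qquad G_Q^\star\ge v-\Gamma\sqrt{D+1}.$$

Proof overview. If no matching distribution had a good shortlist, linear programming duality would produce tests contradicting Lemma 5.

*Proof.* For $S\in\prod_j I_j$, let $v_S\le1$ be the maximum of $G_Q(S)$ over distributions $Q$ on $\operatorname{supp}P$ with $\mathbb E_Qg=\mathbb E_Pg$. This finite linear program is feasible at $P$. Duality gives $F_S\in\operatorname{span}(1,g_1,\dots,g_D)$ such that

$$F_S(a)\ge U(a_S)\ \text{ on }\operatorname{supp}P,\qquad \mathbb E_PF_S=v_S .$$

In particular, $F_S\ge0$ and $\mathbb E_{P^{\pi_\omega}}F_S\le1/w_\omega$. Since $\min\{F_S,1\}\ge U(a_S)$, Lemma 5 gives

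$$\mathbb E_{\pi_\omega}U\le\mathbb E_S\,\mathbb E_{P^{\pi_\omega}}F_S+w_\omega^{-1}\sqrt{D+1}\,\gamma(\pi_\omega).$$

Multiply by $w_\omega$ and sum to obtain $v\le\mathbb E_Sv_S+\Gamma\sqrt{D+1}$. Take an optimal $Q$ for a shortlist maximizing $v_S$. □

### A.2 From statistics to surrogates

**Lemma 7 (Transfer to training objectives).** *If a convex surrogate of dimension $d$ guarantees $(\alpha,\beta)$, then every test instance satisfies*

$$\alpha v-\beta\le G_P^\star+\Gamma\sqrt{d+2}. \tag{6}$$

*The same holds for guarantees at first-order stationary points of smooth objectives. At second-order stationary points, (6) holds with $d+2$ in place of $\sqrt{d+2}$.*

Proof overview. We match the subgradients at a minimizer, together with the payoff of its decoded shortlist. Compact subsets of the domain handle losses whose infimum is not attained.

*Proof.* Choose increasing nonempty compact convex sets $\mathcal K_r$ whose union is the relative interior of $\mathcal K$. The losses are continuous on each $\mathcal K_r$. Let $s_r$ minimize $L_P$ there.

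For finitely many proper convex functions with a common domain, the subdifferential of the sum is the sum of the subdifferentials (Rockafellar, 1970, Theorem 23.8). Hence there are vectors $g_r(a)\in\mathbb R^d$ with $\mathbb E_Pg_r=0$ and

$$L(s,a)\ge L(s_r,a)+\langle g_r(a),s-s_r\rangle\qquad(s\in\mathcal K_r,\ a\in\operatorname{supp}P).$$

Put $u_r(a)=\mathbb E_{S\sim\psi(s_r)}U(a_S)$, and apply Lemma 6 to $(g_r,u_r)$. The resulting distribution $Q_r$ has three properties:

- $s_r$ minimizes $L_{Q_r}$ on $\mathcal K_r$;
- $G_{Q_r}(\psi(s_r))=G_P(\psi(s_r))\le G_P^\star$;
- $G_{Q_r}^\star\ge v-\Gamma\sqrt{d+2}$.

Pass to a subsequence on which $Q_r\to Q$. On $\operatorname{supp}P$ we have $0\le L(s_r,a)\le L_P(s_1)/P(a)$. Thus, for every $s$ in the relative interior of $\mathcal K$,

$$L_Q(s_r)=L_{Q_r}(s_r)+o(1)\le L_{Q_r}(s)+o(1)=L_Q(s)+o(1).$$

A convex function has the same infimum on $\mathcal K$ as on its relative interior. So $(s_r)$ is a minimizing sequence for $L_Q$. Also $G_Q(\psi(s_r))\le G_P^\star+o(1)$ and $G_Q^\star\ge v-\Gamma\sqrt{d+2}$. Applying (1) to $Q$ and using $\alpha\le1$ proves (6).

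For a smooth objective, take a global minimizer $s$ of $L_P$. It is stationary of both orders. Apply Lemma 6 to $\nabla L(s,a)$ and the decoded payoff. The point $s$ is first-order stationary for the resulting $Q$, which gives (6).

To preserve second-order stationarity, also match the $d(d+1)/2$ distinct entries of $\nabla^2L(s,a)$. The number of statistics is then $D=(d+1)(d+2)/2$, and $\sqrt{D+1}\le d+2$. □

Proof overview. Failure of admissibility gives one mixture of couplings that defeats all templates. In the associated test instance, every shortlist is a template.

*Proof of Theorem 1(b).* Fix $J$ for which no $\nu_J$ satisfies (2). Then $J\ne[B]$, because the identity template is exact when all marginals are point masses.

Let $\mathcal C$ be the convex hull of the vectors

$$\big(U_\tau(q)-\alpha\,\mathbb E_\pi U+\beta\big)_\tau,$$

where $\pi$ ranges over distributions whose marginals $q$ form a $J$-profile. This set is compact. By the choice of $J$, $\max_\nu\min_{z\in\mathcal C}\langle\nu,z\rangle<0$. The minimax theorem therefore gives a point of $\mathcal C$ whose coordinates are all at most $-2\varepsilon$, for some $\varepsilon>0$.

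Write this point as a finite mixture with weights $w_\omega$ and couplings $\pi_\omega$. None of these depends on $n$. Form the corresponding test instance with $k=1$, so that $\Gamma=O(\log n/n)$.

Any shortlist $T$ defines a $J$-template: set $\tau(l)=(j,c)$ if $T_l$ is the $c$-th member of $I_j$ appearing in $T$. Conditional on $\omega$, its labels are independent with the prescribed marginals. Hence $G_P^\star\le\alpha v-\beta-2\varepsilon$.

By Lemma 7, guaranteeing $(\alpha,\beta+\varepsilon)$ requires $\Gamma\sqrt{d+2}\ge\varepsilon$. This gives $d=\Omega(n^2/\log^2n)$. □

### A.3 Attaining every admissible guarantee

For nonnegative measures $q_1,\dots,q_B$ of equal mass, $\overline U(q)$ is the maximum of $\sum_y\pi(y)U(y)$ over nonnegative measures $\pi$ with those marginals.

**Lemma 8 (Stability of the coupling value).** *The function $\overline U$ is superadditive and concave. If each $q'_j\le q_j$ is obtained by removing mass $\delta$, then*

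$$\overline U(q')\le\overline U(q)\le\overline U(q')+B\delta .$$

*Proof.* Adding couplings proves superadditivity. Homogeneity then gives concavity, and nonnegativity gives the first inequality.

For the second, take an optimal $\pi$ for $q$. On its support, put $\pi'(y)=\pi(y)\prod_j\big(q'_j(y_j)/q_j(y_j)\big)$. This removes at most $B\delta$ mass, and the marginals of $\pi'$ are dominated by $q'$. The remaining marginal deficits have equal mass, so $\pi'$ extends to a coupling of $q'$. The claim follows from $0\le U\le1$. □

Proof overview. Independent sampling can select a frequently used candidate twice, so the decoder pins such candidates. The loss cannot know in advance which candidates these will be, but hashing identifies their positions with high probability. A gap between probability scales makes collisions among the other candidates rare.

*Proof of Theorem 1(a).* Define

$$N=\lceil2B^5/\varepsilon\rceil,\qquad \delta_0=1,\qquad
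\delta_{\ell+1}=\frac{\delta_\ell}{N(1+B/\delta_\ell)^B},\qquad K=\Big\lceil\frac{4B^3}{\varepsilon\delta_N}\Big\rceil .$$

For $n\ge2$, choose a family $\mathcal F$ of $\lceil6K\log n\rceil$ maps in which any two distinct candidates collide under at most a $2/K$ fraction of the maps. Independent uniform maps have this property with positive probability, since Chernoff's bound gives failure probability at most $n^{-2}$ for each pair.

Use the loss (3). Its dimension is at most $|\mathcal F|K^BBn=O_{B,\varepsilon}(n\log n)$, and it takes values in $[0,1]$. The report of a deterministic shortlist $S$ has loss $1-U(a_S)$. Therefore

$$\inf L_P\le1-G_P^\star . \tag{7}$$

*The decoder.* Given $s$, fix any $\mu$ with that report, and put $p_i=\Pr_\mu[i\in S]$. Since $\sum_ip_i=B$, some $\ell\in\{0,\dots,N-1\}$ satisfies

$$\sum_{i:\ \delta_{\ell+1}<p_i\le\delta_\ell}p_i\le B/N. \tag{8}$$

Let $C=\{i:p_i>\delta_\ell\}$, so $|C|\le B/\delta_\ell$. Define the pattern $Z$ of a shortlist by $Z_j=S_j$ if $S_j\in C$, and $Z_j=*$ otherwise. The decoder proceeds as follows.

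1. Draw a pattern $z$ from the law of $Z$ under $\mu$, and put $J=\{j:z_j\ne*\}$.
2. For $j\in J$, set $i_{j,1}=z_j$. For $j\notin J$, independently draw $i_{j,1},\dots,i_{j,B}$ from the law of $S_j$ given $Z=z$.
3. Draw $\tau\sim\nu_J$ and form $T=(i_{\tau(1)},\dots,i_{\tau(B)})$. Return $T$ if its entries are distinct, and any shortlist otherwise.

*Collisions.* The pinned candidates are distinct and lie in $C$. All other draws lie outside $C$. Two specified unpinned draws, from slots $j$ and $j'$, are both made and coincide with probability

$$\sum_{i\notin C}\sum_z\Pr[S_j=i,\ Z=z]\;\Pr[S_{j'}=i\mid Z=z].$$

Candidates in the band (8) contribute at most $B/N$. For the remaining candidates, the first factor is at most $\delta_{\ell+1}$. There are at most $(1+|C|)^B$ patterns, so their contribution is at most $1/N$. There are fewer than $B^4/2$ pairs of draws. Hence $T$ has a repeated entry with probability at most $B^5/N\le\varepsilon/2$.

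*Payoff.* Fix $a$. For any function $Y$ of $S$, write $W(Y)=\sum_y\overline U(q^{\{Y=y\}})$. Given $Z=z$, the drawn labels are independent, and their laws form a $J$-profile. Applying (2) and allowing for collisions gives

$$\mathbb E_{S'\sim\psi(s)}U(a_{S'})\ge\alpha W(Z)-\beta-\varepsilon/2. \tag{9}$$

*Comparison with the loss.* For $\phi\in\mathcal F$, estimate $Z$ from $\phi(S)$ as follows. If the bucket $\phi(S_j)$ contains exactly one member of $C$, let $\widehat Z_j$ be that member. Otherwise let $\widehat Z_j=*$.

An error requires some $S_j$ to collide with a different member of $C$. Thus

$$\mathbb E_\phi\Pr_\mu[\widehat Z\ne Z]\le 2B|C|/K\le\varepsilon/(2B).$$

Since $\widehat Z$ is a function of $\phi(S)$, Lemma 8 gives

$$W(\phi(S))\le W(\widehat Z)\le\sum_z\overline U\big(q^{\{\widehat Z=Z=z\}}\big)+B\Pr[\widehat Z\ne Z]\le W(Z)+B\Pr[\widehat Z\ne Z].$$

Averaging over $\phi$ yields $1-L(s,a)\le W(Z)+\varepsilon/2$. Substitute this into (9) and average over $a\sim P$:

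$$G_P(\psi(s))\ge\alpha\big(1-L_P(s)\big)-\beta-\varepsilon .$$

Together with (7) and $\alpha\le1$, this proves the theorem. □

*Proof of Corollary 2.* For additive $U$, use squared loss to predict the $Bn$ numbers $u_j(a_i)$, and decode by maximizing the predicted total. Minimizing sequences converge to the true means, which proves consistency.

Otherwise, take $J=\varnothing$ and let every $q_j$ be uniform. All templates then have the same value, namely the uniform mean of $U$. Let $f\ne0$ be the residual of $U$ after orthogonal projection onto the additive functions. For small $\delta>0$, the density $1+\delta f$ defines a distribution with uniform marginals. It increases the mean of $U$ by $\delta\|f\|_2^2$. Thus $(1,0)$ is not admissible, and Theorem 1(b) applies. □

### A.4 Proofs for best-of-$B$ verification

Proof overview. The upper bounds integrate hit probabilities over quality thresholds. The lower bounds apply Lemma 7 to two couplings that always contain a useful candidate.

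*Proof of Theorem 3.* Let $S^\star$ be an optimal shortlist. We use the identity

$$\max_{i\in S}a_i=\int_0^1\mathbf 1\{S\cap H_t\ne\varnothing\}\,dt .$$

(a) SampledHit is convex, and its decoded value is at least $1-L_P(p)$. If $p$ is uniform on $S^\star$, then $p(H_t)\ge1/B$ whenever $S^\star$ meets $H_t$. Hence $1-\inf L_P\ge\rho_BG_P^\star$.

(b) Take $J=\varnothing$ and $k=1$, and let $\pi$ be uniform on the unit vectors of $\{0,1\}^B$. The resulting test instance has

$$v=1,\qquad G_P^\star=\rho_B,\qquad\lambda=1/B,\qquad\kappa=(1-1/B)^{-(B-1)}\le e .$$

Since $m\ge n/(2B)$, we have $\Gamma\le8\sqrt e\,B\log m/m\le27B^2\log n/n$. Apply Lemma 7.

(c) PairHit is convex. Under the uniform distribution on pairs from $S^\star$, we have $y_t\ge2/B$ whenever $S^\star$ meets $H_t$. Hence $1-\inf L_P\ge G_P^\star$.

Put $b=\lfloor B/2\rfloor$. For any report, the decoder hits $H_t$ with probability at least $\varphi(y_t)$, where

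$$\varphi(y)=1-(1-y)^b(1-y/2)^{B-2b}.$$

This function is increasing and concave on $[0,1]$, with $\varphi(0)=0$. Therefore $\varphi(y)\ge\varphi(2/B)\min\{1,By/2\}$. The guaranteed ratio is $\varphi(2/B)$, which exceeds $\rho_B$ because $1-2/B<(1-1/B)^2$.

(d) Put $p=1/(B-1)$. Let $\pi$ give the all-ones vector with probability $p^2$, and a uniform unit vector otherwise. Each coordinate has mean $p^2+(1-p^2)/B=p$. Any two coordinates are both one with probability $p^2$, so $\pi$ is pairwise independent.

With $J=\varnothing$ and $k=2$, we have $v=1$, $G_P^\star=1-(1-p)^B$, and $\Gamma\le C_B(\log n/n)^{3/2}$. Apply Lemma 7. □

Proof overview. The lower bounds reuse these test instances. For SortedHit, the second-order condition forces integral scores, and the first-order condition bounds their payoff.

*Proof of Theorem 4.* The proofs of Theorem 1(b) and Theorem 3(b,d) use convexity only through Lemma 7. Its first-order version proves (a). Its second-order version, applied to the instance in Theorem 3(d), proves (b).

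For (c), use SortedHit. We may assume $G_P^\star>0$, so $A=\mathbb E_P\bar a$ satisfies $0<A\le G_P^\star$. Write

$$M(s)=\mathbb E_PM(s,a),\qquad\Phi(s)=\int_0^1\frac{e^{z-1}}zM(zs)\,dz .$$

Then $L_P(s)=-\Phi(s)-\eta A\|s\|_2^2/(2B)$. The function $\Phi$ is multilinear and has nonpositive mixed second derivatives.

Let $s$ be second-order stationary. If it has a fractional coordinate, it has two, say $i$ and $j$. Both directions $\pm(e_i-e_j)$ are feasible, so the first derivative along them vanishes. The second derivative is $2\partial_{ij}\Phi(s)-2\eta A/B<0$, a contradiction. Thus $s=\mathbf 1_T$ for a set $T$ of size $B$, and the decoder returns $T$.

First-order stationarity in the direction of $\mathbf 1_{S^\star}$ gives

$$\langle\nabla\Phi(s),\mathbf 1_{S^\star}-s\rangle\le\frac{\eta A}{B}\langle s,s-\mathbf 1_{S^\star}\rangle\le\eta G_P^\star. \tag{10}$$

For any $y\in[0,1]^n$ and any quality set $H$,

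$$\sum_{i\in S^\star\cap H}\ \prod_{l\in H\setminus\{i\}}(1-y_l)\ \ge\ \mathbf 1\{S^\star\cap H\ne\varnothing\}-\Big[1-\prod_{l\in H}(1-y_l)\Big].$$

Integrating over thresholds and labels yields $\langle\nabla M(y),\mathbf 1_{S^\star}\rangle\ge G_P^\star-M(y)$. Since $\nabla\Phi(s)=\int_0^1e^{z-1}\nabla M(zs)\,dz$ and $M(0)=0$,

$$\langle\nabla\Phi(s),\mathbf 1_{S^\star}-s\rangle\ge\int_0^1e^{z-1}\Big[G_P^\star-M(zs)-\frac{d}{dz}M(zs)\Big]dz=(1-1/e)G_P^\star-M(s).$$

Finally, $M(s)=G_P(T)$. Combining this with (10) gives $G_P(T)\ge(1-1/e-\eta)G_P^\star$. □
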